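# Inferning beyond Correlation Decay: Optimal Rates up to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned graphical model is useful to the extent that it answers probabilistic queries correctly. Heinemann and Globerson (2014) proved such a guarantee for high girth Ising models with $p$ variables and degree $d$. It requires interactions well below $1/d$, a lower bound on the strength of each edge, and a sample of size polynomial in $p$.

We show that correlation decay is not needed. Our algorithm runs belief propagation and recalibrates each message on the training data. For evidence sets of any size, its KL error is $O(d\log p/n)$ from $n$ samples, plus a term due to cycles. This term vanishes on forests and is exponentially small in the girth for fast mixing models. The result allows external fields, arbitrarily weak edges, and interactions up to the Kesten–Stigum threshold, which is of order $1/\sqrt d$.

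We prove that both the rate and the threshold are optimal. We also determine the slower rate that is attainable when all evidence sets must be handled simultaneously.

## 1. Introduction

Graphical models are usually learned in order to be queried: some variables are observed, and we want the posterior of another. Both estimation and inference introduce errors, and it is their combined effect that matters (Wainwright, 2006). The joint problem is known as "inferning".

Heinemann and Globerson (2014), henceforth HG, studied it for Ising models with high girth and correlation decay. Their Theorem 6 bounds the average KL error of a query by $4\epsilon_0+2\alpha$, given on the order of $|E^*|\log(1/\delta)/(\epsilon_0^3\alpha^2)$ samples. Here $E^*$ is the true edge set, every edge must carry information at least $13\epsilon_0$, and $\epsilon_0<1/(|E^*|-p)$. When the average degree is a constant above two, this asks for $\Omega(p^4)$ samples.

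Later work gives three other routes to accurate queries. The first is to learn the whole distribution in KL or total variation. This takes $\tilde\Theta(p)$ samples for trees (Bhattacharyya et al., 2021; Daskalakis and Pan, 2021), and $\tilde O(p^2)$ suffice for spectrally bounded models (Daskalakis et al., 2025). The second is to learn low order marginals. For zero field trees of any strength, $O(\log p)$ samples suffice (Bresler and Karzand, 2020; Boix-Adserà et al., 2021), but these guarantees deteriorate with the number of observed variables. The third is to estimate each parameter from $O(\log p)$ samples (Vuffray et al., 2016; Klivans and Meka, 2017) and then bound how the errors propagate. This works under correlation decay, that is, when $(d-1)\tanh|J|<1$. Outside that regime, the total influence of the errors at distance $k$ from the queried variable can grow exponentially in $k$.

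To our knowledge, no earlier result for these models handles unrestricted evidence sets beyond correlation decay with $O(\log p)$ samples. We give one, with the optimal rate, up to the threshold $(d-1)\tanh^2|J|=1$ of Kesten and Stigum (1966). Together with our lower bounds, it determines the minimax error for forests of fixed degree $b+1$ with $\tanh|J|\le t$ and marginals bounded away from zero:

| Regime | A given evidence set | All evidence sets at once |
|---|---|---|
| $bt<1$ | $\Theta(\log p/n)$ | $\Theta(\log p/n)$ |
| $bt^2<1<bt$ | $\Theta(\log p/n)$ | $n^{-\gamma}$, up to a factor $(\log p)^\gamma$, for $p\ge2n$ |
| $bt^2>1$ | $\Omega(1)$ unless $n\ge p^{\Omega(1)}$ | $\Omega(1)$ unless $n\ge p^{\Omega(1)}$ |

Here $\gamma=\log(1/bt^2)/\log b<1$. The upper bounds extend to fast mixing models of high girth, a family that HG proposed for future study.

The algorithm is simple. We learn the graph with a thresholded version of HG's Extended Chow Liu (ECL) procedure. We then run belief propagation (BP), and shift each message by the constant that makes it the best predictor of its recipient on the training data. This removes the part of the error that BP amplifies. What remains contracts at rate $\sum\tanh^2J$.

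Several ingredients are borrowed. Thresholding the algorithm of Chow and Liu (1968) was analyzed by Tan et al. (2011), and training message passing round by round appears in Ross et al. (2011). Our shift minimizes the exponential loss familiar from boosting (Friedman et al., 2000). Abbe et al. (2021) used the same loss as a potential for exact BP with symmetric channels. Our analysis extends this potential to arbitrary fields, to estimated messages that are not likelihood ratios, and to graphs with cycles. Hopkins and Li (2024) study a different kind of robustness for BP, where the model is known and the evidence is corrupted.

## 2. Problem Formulation

We receive $n$ IID samples from an Ising model on $\{-1,1\}^p$,
$$p^*(x)\propto\exp\Big(\sum_{ij\in E^*}J_{ij}x_ix_j+\sum_ih_ix_i\Big),$$
whose graph $G=(V,E^*)$ and parameters are unknown. Write $t_{ij}=\tanh|J_{ij}|$, and let $B_k(i)$ be the ball of radius $k$ around $i$ in $G$.

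A query consists of an evidence set $O\subset V$ and a node $i\notin O$. As in HG, an answer $\tau_i(x_i|x_O)$ is scored by
$$\mathrm{Err}(i,O)=\mathbb E_{p^*(x_O)}\,\mathrm{KL}\big[p^*(x_i|x_O)\,\big\|\,\tau_i(x_i|x_O)\big].$$

Positive distributions on one or two binary variables have unique representations
$$\mu_i(x_i)\propto e^{a_ix_i},\qquad \mu_{jv}(x_j,x_v)\propto e^{Jx_jx_v+a_{jv}x_j+a_{vj}x_v}.\tag{2.1}$$
We denote these coordinates of the empirical marginals $\hat\mu$ by $\hat a_i,\hat a_{jv},\hat J_{jv}$, and the empirical Pearson correlations by $\hat\rho_{jv}$. On an edge of a tree model, the coordinate $J$ equals the interaction parameter.

BP is built from the function
$$\varphi_J(H)=\tanh^{-1}(\tanh J\tanh H)=\tfrac12\log\frac{\cosh(H+J)}{\cosh(H-J)},$$
which satisfies
$$|\varphi_J|\le|J|,\qquad|\partial_H\varphi_J|\le\tanh|J|,\qquad|\partial_J\varphi_J|\le1.\tag{2.2}$$

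## 3. The Calibrated Belief Propagation Algorithm

Split the sample into disjoint batches: $\mathcal D_0$ of size $\lfloor n/2\rfloor$, and $\mathcal D_k$ of size $\lfloor n/(4k^2)\rfloor$ for $k=1,\dots,r$. The first batch is used to learn a model of girth at least $g$.

**Algorithm 1 (Thresholded ECL).** The inputs are $g$ and a threshold $\vartheta$.

1. Compute $\hat\mu$ from $\mathcal D_0$, and set $\hat E=\emptyset$.
2. Scan the pairs with $|\hat\rho_{ij}|\ge\vartheta$ in decreasing order of $|\hat\rho_{ij}|$. Add a pair to $\hat E$ unless it closes a cycle shorter than $g$.
3. Return the model with node potentials $\hat\mu_i$ and edge potentials $\hat\mu_{ij}/(\hat\mu_i\hat\mu_j)$ for $ij\in\hat E$.

Given $O$, we treat messages as functions of $x_O$. Rounds are numbered downward, so the last round has the largest batch.

**Algorithm 2 (Calibrated BP).** Set $u^{r+1}=0$. For $k=r,\dots,1$ and each directed edge $j\to v$ of $\hat E$ with $v\notin O$, let
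$$w^k_{j\to v}=\begin{cases}\hat J_{jv}x_j,&j\in O,\\[2pt] \varphi_{\hat J_{jv}}\Big(\hat a_{jv}+\sum_{j'\ne v:\,j'j\in\hat E}u^{k+1}_{j'\to j}\Big),&j\notin O,\end{cases}$$
and set $u^k_{j\to v}=w^k_{j\to v}+\beta^k_{j\to v}$, where
$$\beta^k_{j\to v}=\frac12\log\frac{\mathbb E_{\mathcal D_k}\big[e^{-w^k_{j\to v}}\mid X_v=1\big]}{\mathbb E_{\mathcal D_k}\big[e^{w^k_{j\to v}}\mid X_v=-1\big]}.\tag{3.1}$$
Return $\tau_i(x_i|x_O)\propto\exp\big(x_i(\hat a_i+\sum_ju^1_{j\to i})\big)$ for every $i\notin O$.

Computing the shifts for a set $O$ takes $O(rn|\hat E|)$ operations. After that, each value of $x_O$ costs $r$ rounds of BP. If (3.1) is replaced by $\beta^k_{j\to v}=-\varphi_{\hat J_{jv}}(\hat a_{jv})$, we get exactly $r$ rounds of loopy BP, started from uniform messages, on the model of Algorithm 1. We call this *plain BP*.

## 4. Model Assumptions

Let $G$ have degree at most $d$ and girth at least $g\ge4$. Put $\bar l=\lfloor g/2\rfloor-1$, so that every ball $B_{\bar l}(i)$ induces a tree. Given a root $i$, write
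$$\omega=X_{V\setminus B_{\bar l}(i)},\qquad Q=p^*(\,\cdot\mid\omega).$$
Then $Q$ is a tree model with the true interactions and with fields that depend on $\omega$. We make three assumptions.

**B1.** $p^*(x_i)\ge\eta>0$ for all $i$ and $x_i$.

**B2.** There is $\kappa\in(0,1)$ such that every directed edge $j\to v$ satisfies $t_{jv}^2\le\kappa$ and $\sum_{j'\in nei(j)\setminus v}t_{j'j}^2\le\kappa$.

**B3.** There are $1\le l\le\bar l$ and $\epsilon\ge0$ such that, for every root $i$ and every function $F$ of $X_{B_l(i)}$ with $|F|\le1$, we have $\mathrm{Var}(\mathbb E[F\mid\omega])\le\epsilon$.

B2 is the Kesten–Stigum condition. Correlation decay corresponds to its unsquared version,
$$\lambda:=\max_{j\to v}\sum_{j'\in nei(j)\setminus v}t_{j'j}<1.$$
B3 says that a *typical* boundary has little effect, whereas HG require this of every boundary.

In the upper bounds, $C$ and $c$ denote positive constants that depend only on $\eta$ and on a lower bound for $1-\kappa$. They do not depend on $d$. By B2 and Cauchy–Schwarz,
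$$|J_{jv}|\le Ct_{jv},\qquad\sum_jt_{jv}^2\le2\kappa,\qquad\sum_jt_{jv}\le\sqrt{2d}.\tag{4.1}$$

The next lemma shows that B3 holds in the standard tractable families. It is proved in Appendix A.

**Lemma 1.** *B3 holds in each of the following cases, for every $1\le l\le\bar l$.*

- *(a) $G$ is a forest. Here we take $g=l=\infty$ and $\epsilon=0$.*
- *(b) B2 holds and $\lambda<1$. Here $\epsilon=Cd^{2l}\lambda^{2(\bar l+1-l)}$.*
- *(c) The eigenvalues of the symmetric matrix $(J_{ij})$ lie in an interval of length $\Lambda<1$. Here $\epsilon=\Lambda^{2(\bar l+1-l)}$, and B2 holds with $\kappa=\Lambda^2$.*
- *(d) Glauber dynamics has spectral gap $\chi$, meaning that $\chi\mathrm{Var}f\le\sum_v\mathbb E\,\mathrm{Var}(f\mid X_{V\setminus v})$ for all $f$. Here $\epsilon=(1+\chi/d^2)^{-(\bar l+1-l)}$.*

Case (c) is the fast mixing condition of Eldan et al. (2022), and it reaches far beyond correlation decay. Every $d$-regular bipartite graph, whatever its girth, has an edge signing with spectrum in $[-2\sqrt{d-1},2\sqrt{d-1}]$ (Marcus et al., 2015). With these signs and $|J_{ij}|=1/(5\sqrt{d-1})$, we have $\Lambda\le4/5$ while $\lambda$ is about $\sqrt d/5$.

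For a failure probability $\delta\in(0,1)$, our bounds are stated in terms of
$$s^2=\frac{\log(p/\delta)}n+\epsilon+\kappa^l.\tag{4.2}$$
The last two terms vanish in case (a). In cases (b)–(d) they are exponentially small in $g$ when $l$ is a suitable fraction of $g$.

## 5. Theoretical Analysis

The analysis has two parts. We first show that the learned model is locally accurate. We then show how local errors propagate along a tree.

### 5.1. Structure and Parameters from Finite Samples

Since edges may be arbitrarily weak, the graph cannot be recovered exactly. It is enough to add no false edges and to omit only weak ones. From now on, $a_i$ and $a_{jv}$ are the coordinates (2.1) of the marginals of $Q$, so they depend on $\omega$.

**Theorem 1.** *Assume B1–B3 and $s\le c$. Run Algorithm 1 with $\vartheta=Ks$, for a suitable constant $K$. With probability at least $1-\delta/2$:*

- *$\hat E\subseteq E^*$, and $|J_e|\le Cs$ for all $e\in E^*\setminus\hat E$.*
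- *$|\hat J_e-J_e|\le Cs$ and $|\hat J_e|\le Ct_e$ for all $e\in\hat E$.*
- *For every root $i$ and every edge $jv$ inside $B_l(i)$,*
$$\mathbb E_\omega\min\{1,|\hat a_{jv}-a_{jv}|\}^2\le Cs^2,\qquad\mathbb E_\omega(\hat a_i-a_i)^2\le Cds^2.$$

The reason is the one identified by HG. A strongly correlated non-edge is scanned after the short path joining its endpoints, so the girth constraint rejects it. The proof is in Appendix B.

### 5.2. The Regret of a Message

In this subsection $Q$ is any Ising model on a tree rooted at $i$, and $O\not\ni i$ is any evidence set. Take a node $v$, a tuple $Y$ of other variables, and a function $w(Y)$. Define
$$A^\pm=\mathbb E_Q[e^{\mp w}\mid X_v=\pm1],\qquad L_v(w)=\sqrt{A^+A^-},\qquad o_v(w)=\tfrac12\log(A^+/A^-).$$
We call $L_v$ the loss and $o_v$ the offset. Adding a constant $\beta$ to $w$ preserves the loss and lowers the offset by $\beta$. Thus (3.1) sets the empirical offset to zero.

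Write $Q(y|x_v)=\nu(y)e^{x_vw^*(y)}$, where $\nu(y)=\sqrt{Q(y|1)Q(y|-1)}$ and $w^*$ is half the log likelihood ratio. Let $Z_v(Y)=\sum_y\nu(y)\le1$ be the Bhattacharyya coefficient. Expanding the hyperbolic cosine gives
$$\sum_y\nu(y)\big[\cosh(w(y)+\beta-w^*(y))-1\big]=L_v(w)\cosh(\beta-o_v(w))-Z_v(Y).\tag{5.1}$$
So the *regret* $L_v(w)-Z_v(Y)$ is nonnegative, and it is the minimum of the left side over $\beta$.

Let $Y_j$ denote the observed variables in the subtree of $j$. For an unobserved node $v$ with child $j$, and functions $W(Y_v)$ and $u(Y_j)$, define the node and edge regrets
$$D_v(W)=L_v(W)-Z_v(Y_v),\qquad R_j(u)=L_v(u)-Z_v(Y_j).$$
The corresponding functions $w^*$ are the exact BP quantities. With $J=J_{jv}$,
$$W_v^*=\sum_ju_j^*,\qquad u_j^*=-\varphi_J(a_{jv})+\begin{cases}Jx_j,&j\in O,\\ \varphi_J(a_{jv}+W_j^*),&j\notin O,\end{cases}\tag{5.2}$$
and $Q(x_i|Y_i)\propto e^{x_i(a_i+W_i^*)}$.

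The following lemma is the key step. Regret is nearly additive at a node, and once the offset is removed it contracts by $t^2$ along an edge.

**Lemma 2.** *Let $v\notin O$ and let $j$ be a child of $v$.*

*(a) If $W=\sum_ju_j(Y_j)$, summed over the children of $v$, then $o_v(W)=\sum_jo_v(u_j)$ and*
$$D_v(W)\le\Big(\sum_jR_j(u_j)\Big)\prod_j\max\{1,L_v(u_j)\}.$$

*(b) If $j\notin O$, then for every function $W(Y_j)$,*
$$R_j\Big(\varphi_{J_{jv}}\big(a_{jv}+W+o_j(W)\big)\Big)\le t_{jv}^2\,D_j(W).$$
*If $j\in O$, then $R_j(J_{jv}x_j)=0$. In both cases $R_j(0)\le t_{jv}^2$.*

*(c) If $|J_{jv}|,\|u\|_\infty,\|u'\|_\infty\le M$ and $0<\zeta\le1$, then*
$$R_j(u')\le(1+\zeta)R_j(u)+C_M\,\zeta^{-1}\|u-u'\|_\infty^2.$$

*(d) If $\tau(x_i|Y_i)\propto e^{x_i(\hat a+W(Y_i))}$, then*
$$\mathbb E_Q\,\mathrm{KL}[Q(x_i|Y_i)\,\|\,\tau]\le2D_i(W)+(\hat a-a_i-o_i(W))^2.$$

Applied to exact messages, the lemma yields a conditional form of the information bound of Evans et al. (2000).

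**Lemma 3.** *Let $q\ge1$, and let $O'$ consist of the nodes of $O$ at depth less than $q$. Then*
$$I_Q(X_i;X_O\mid X_{O'})\le2\sum_{v\text{ at depth }q}\ \prod_{e\in\mathrm{path}(i,v)}t_e^2.$$

Both lemmas are proved in Appendix C.

## 6. Accuracy on Probabilistic Queries

We can now state the main result.

**Theorem 2.** *Assume B1–B3, and suppose that $\Delta:=ds^2\le c$. Run Algorithm 1 with $\vartheta=Ks$, and Algorithm 2 with $r=\min\{l,\lceil\log\Delta/\log\kappa\rceil\}$. For every evidence set $O$, with probability at least $1-\delta$,*
$$\max_{i\notin O}\mathrm{Err}(i,O)\le C\,d\Big(\frac{\log(p/\delta)}n+\epsilon+\kappa^l\Big).$$

On forests, $O(d\log(p/\delta)/\alpha)$ samples therefore give error $\alpha$. Under the spectral condition of Lemma 1(c), the same number gives error $\alpha+O(d\Lambda^{2\lfloor g/4\rfloor})$, by taking $l=\lfloor g/4\rfloor$. To cover a list of $M$ evidence sets, replace $\delta$ by $\delta/M$.

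**Proof.** Condition on a batch $\mathcal D_0$ for which the conclusions of Theorem 1 hold. We have $\kappa^r\le\Delta$ and $r\le C\log(1/\Delta)$. By choosing $c$ small, we may therefore make $r^4\Delta$ smaller than any given constant. In particular, $|\mathcal D_k|\ge n/(8k^2)$ for $k\le r$.

*Step 1: Reduction to a tree.* Fix $i$ and let $O_r=O\cap B_r(i)$. Since $\hat E\subseteq E^*$, the answer $\tau_i$ depends only on $x_{O_r}$. By convexity of KL and the chain rule,
$$\mathrm{Err}(i,O)\le\mathbb E_\omega\Big[I_Q(X_i;X_O\mid X_{O_r})+\mathbb E_Q\mathrm{KL}[Q(x_i|X_{O_r})\|\tau_i]\Big].$$
Lemma 3 and B2 then give
$$\mathrm{Err}(i,O)\le4\kappa^{r+1}+\mathbb E_\omega\mathbb E_Q\mathrm{KL}[Q(x_i|X_{O_r})\|\tau_i].\tag{6.1}$$

We apply Section 5.2 to $Q$ with evidence set $O_r$. Let $j$ be a node at depth $k\le r$ whose parent $v$ is unobserved. Put $w_j=w^k_{j\to v}$ and $u_j=u^k_{j\to v}$ if $jv\in\hat E$, and $w_j=u_j=0$ otherwise. Let $W_v=\sum_ju_j$, with $W_v=0$ at depth $r$. Abbreviate
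$$R_j=R_j(u_j)=R_j(w_j),\qquad L_j=L_v(u_j),\qquad D_v=D_v(W_v).$$
These quantities depend on $\omega$, although the messages themselves do not.

*Step 2: The offsets are small.* Consider a message $w=w^k_{j\to v}$ and write $t=t_{jv}$. By Theorem 1, $|w|\le Ct$. For a distribution $P$, let
$$N_P^\pm=\mathbb E_P[(e^{\mp w}-1)\mathbf 1\{X_v=\pm1\}],\qquad\pi_P^\pm=P(X_v=\pm1).$$
Then $A_P^\pm=1+N_P^\pm/\pi_P^\pm$ lies in $[e^{-Ct},e^{Ct}]$. Dropping the superscripts,
$$(A_P-A_{p^*})\,\pi_{p^*}=(N_P-N_{p^*})-(A_P-1)(\pi_P-\pi_{p^*}).$$
By B1, replacing $p^*$ by $P$ therefore changes the loss and the offset of $w$ by at most
$$C\sum_\pm\big(|N^\pm_P-N^\pm_{p^*}|+t\,|\pi^\pm_P-\pi^\pm_{p^*}|\big).\tag{6.2}$$

We use this twice. First let $P$ be the empirical distribution of $\mathcal D_k$, which is independent of the function $w$. The integrand of $N^\pm$ is bounded by $Ct$. Apply Hoeffding's inequality with a union bound over directed edges, allowing failure probability $\delta/(4k^2)$ in round $k$. With probability at least $1-\delta/2$, every shift is well defined and (6.2) is at most $Ctk^2s$, for all edges and rounds. This event does not depend on $i$, and we fix a sample in it.

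Second, let $P=Q$ and $w=w_j$. The integrands are functions of $X_{B_l(i)}$, so by B3 the mean square of (6.2) is at most $Ct^2\epsilon$. For $j$ at depth $k$ we conclude that
$$\mathbb E_\omega\,o_v(u_j)^2\le Ct_{jv}^2k^4s^2,\qquad\mathrm{Var}_\omega L_j\le Ct_{jv}^2s^2.$$
Let $\Gamma_v=\sum_j|L_j-\mathbb E_\omega L_j|$. For $v$ at depth $k$, Lemma 2(a), Minkowski's inequality and (4.1) give
$$\mathbb E_\omega\,o_v(W_v)^2\le C(k+1)^4\Delta,\qquad\mathbb E_\omega\Gamma_v^2\le C\Delta.\tag{6.3}$$

*Step 3: Edges.* Fix a constant $\zeta\in(0,1]$ such that $\kappa':=(1+\zeta)e^{2\zeta}\kappa\le(1+\kappa)/2$. Let $z_k$ be the largest value of $\mathbb E_\omega D_v$ over unobserved nodes at depth $k$, or zero if there are none. Such a node at depth $r$ has no evidence below it, so $z_r=0$.

Let $v$ be unobserved at depth $k<r$, and let $j$ be an unobserved child with $jv\in\hat E$. By (2.2) and Theorem 1,
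$$\big\|w_j-\varphi_{J_{jv}}(a_{jv}+W_j+o_j(W_j))\big\|_\infty\le Cs+Ct_{jv}\big(\min\{1,|\hat a_{jv}-a_{jv}|\}+|o_j(W_j)|\big).$$
Lemma 2(b,c), Theorem 1 and (6.3) now imply
$$\mathbb E_\omega R_j\le(1+\zeta)t_{jv}^2z_{k+1}+Cs^2+Ct_{jv}^2(k+1)^4\Delta.$$
If $j$ is observed or $jv\notin\hat E$, the same results give $R_j\le Cs^2$. Summing over at most $d$ children,
$$S_v:=\sum_j\mathbb E_\omega R_j\le(1+\zeta)\kappa\,z_{k+1}+C(k+1)^4\Delta,\tag{6.4}$$
with $2\kappa$ in place of $\kappa$ at the root.

*Step 4: Nodes.* Since $Z_v(Y_j)\le1$, we have $L_j\le1+R_j$. Hence $L_j-1\le\mathbb E_\omega R_j+|L_j-\mathbb E_\omega L_j|$, and Lemma 2(a) gives
$$D_v\le e^{S_v+\Gamma_v}\sum_jR_j.$$
There is also a bound that holds for every $\omega$. As $|w_j-u_j^*|\le Ct_{jv}$, identity (5.1) gives $R_j\le Ct_{jv}^2$, and so $D_v\le C$ by Lemma 2(a). Use the first bound when $\Gamma_v\le\zeta$ and the second otherwise. By (6.3) and Markov's inequality,
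$$\mathbb E_\omega D_v\le e^{S_v+\zeta}S_v+C\Delta.\tag{6.5}$$

*Step 5: Induction.* We show, from depth $r-1$ up to the root, that $S_v\le\zeta$. Suppose this holds at all depths from $k\ge1$ to $r-1$, which is vacuous for $k=r$. At each such depth $k'$, (6.4) and (6.5) give $z_{k'}\le\kappa'z_{k'+1}+C(k'+1)^4\Delta$. Therefore
$$z_k\le C\Delta\sum_{q\ge0}(\kappa')^q(k+q+1)^4\le C'(k+1)^4\Delta,$$
where $C'$ does not depend on $k$. By (6.4), the nodes at depth $k-1$ have $S_v\le C''r^4\Delta\le\zeta$. This completes the induction.

In particular $z_1\le C\Delta$, and one more use of (6.4) and (6.5) gives $z_0\le C\Delta$. By (6.1) and Lemma 2(d),
$$\mathrm{Err}(i,O)\le4\kappa^{r+1}+2z_0+2\,\mathbb E_\omega(\hat a_i-a_i)^2+2\,\mathbb E_\omega\,o_i(W_i)^2\le C\Delta.\qquad\blacksquare$$

Theorem 2 requires $O$ to be chosen independently of the sample. The next result covers all queries at once, using a single learned model and no calibration. Beyond correlation decay, it stops BP early.

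**Theorem 3.** *On the event of Theorem 1, plain BP with $1\le r\le l$ rounds satisfies*
$$\max_O\max_{i\notin O}\mathrm{Err}(i,O)\le4\kappa^{r+1}+Cd^2s^2\Big(\sum_{k=0}^{r-1}\lambda^k\Big)^2.$$
*If $\lambda<1$, then $r=l$ gives error at most $Cd^2s^2/(1-\lambda)^2$. If $b=d-1$ satisfies $b\kappa>1$, then $r=\lceil\log_b(1/s^2)\rceil$ gives error $O(s^{2\gamma})$, where $\gamma=\log_b(1/\kappa)$ and the constant depends on $\eta,\kappa,d$.*

**Proof.** Step 1 above applies unchanged, and we keep its notation. Compare the messages with (5.2). By (2.2) and Theorem 1,
$$|u_j-u_j^*|\le t_{jv}|W_j-W_j^*|+e_j,\qquad e_j=Cs+C\min\{1,|\hat a_{jv}-a_{jv}|\}.$$
The first term is absent if $j$ is observed, has depth $r$, or $jv\notin\hat E$. Unroll this recursion. The products $\prod t_e$ along paths from the root to depth $k\ge1$ sum to at most $(1+\lambda)\lambda^{k-1}$, and each node has at most $d$ children. Since $\mathbb E_\omega e_j^2\le Cs^2$, Minkowski's inequality bounds the root mean square of $(\hat a_i+W_i)-(a_i+W_i^*)$ by $Cds\sum_{k<r}\lambda^k$. The KL divergence between binary laws with fields $H$ and $H'$ is at most $(H-H')^2/2$, so (6.1) gives the main bound.

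For $\lambda<1$, use $\kappa^l\le s^2$. For $b\kappa>1$, we have $r\le l$ because $s^2\ge\kappa^l\ge b^{-l}$. Also $\lambda\le\sqrt{b\kappa}$, so the bound is $O(\kappa^r(1+s^2b^r))=O(s^{2\gamma})$. ∎

**Comparison with HG.** Consider a model that has at least one edge and satisfies HG's assumptions, with a fixed field bound and small $\epsilon_0$. Let $l_0=\lfloor(g-1)/2\rfloor$. Their A1 and A2 imply B1, together with $\Lambda,\ \lambda,\ dt_e\le\epsilon_0^{2/l_0}/50$. Their A3 gives $13\epsilon_0\le\rho_e^2$ for the true edge correlations, since mutual information is at most $\rho_e^2$. As $|\rho_e|\le\Lambda$ (Appendix A), this forces $l_0\ge5$.

Lemma 1(c) with $l=\lfloor g/4\rfloor$ then gives $\epsilon+\kappa^l\le2\epsilon_0^{2-2/l_0}$. Since $|\rho_e|\le t_e+C\sqrt\epsilon$ (Appendix B), we get $t_e^2\ge\epsilon_0$ and hence $d^2\le\epsilon_0^{4/l_0-1}$. For small $\alpha$, the guarantees on HG's own class are as follows.

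| Result | Samples | Error |
|---|---|---|
| HG, Theorem 6 | $O(\lvert E^*\rvert\log(1/\delta)/(\epsilon_0^3\alpha^2))$ | $2\alpha+4\epsilon_0$ |
| Theorem 3 | $O(d^2\log(p/\delta)/\alpha)$ | $\alpha+O(\epsilon_0^{1+2/l_0})$ |
| Theorem 2 | $O(d\log(p/\delta)/\alpha)$ | $\alpha+O(\epsilon_0^{3/2})$ |

The last two rows do not require $\epsilon_0<1/(|E^*|-p)$.

## 7. Optimality of the Guarantees

The following bounds apply to every procedure that maps a sample, a query and evidence to an answer, regardless of running time. The hard models are forests of degree at most $d$ that satisfy B1 with $\eta=1/4$. Constants may depend on $\kappa$, and in (b) and (c) also on $b=d-1\ge2$.

**Theorem 4.** *For every procedure, the following hold.*

*(a) Let $\kappa<1$, $p\ge Cd$ and $n\ge Cd\log(p/d)$. There are a model satisfying B2 and a fixed query such that $\mathrm{Err}(i,O)\ge c\,d\log(p/d)/n$ with probability at least $1/2$.*

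*(b) Let $1/b<\kappa<1$, $n\ge C$ and $p\ge2n$. There are a model satisfying B2 and a node $i$ such that $\max_O\mathrm{Err}(i,O)\ge c\,n^{-\gamma}$ with probability at least $1/2$, where $\gamma=\log_b(1/\kappa)$.*

*(c) Let $1<\kappa<b$, $p\ge C$ and $n\le c\,p^{\log_b\kappa}$. There are a model with $bt_e^2\le\kappa$ on every edge and a fixed query such that $\mathbb E\,\mathrm{Err}(i,O)\ge c$.*

Part (a) matches Theorem 2 on forests up to a constant whenever $d\le\sqrt p$. Part (b) shows that the exponent in Theorem 3 is exact. Part (c) shows that the threshold in B2 cannot be raised. The proofs are in Appendix D.

## 8. Discussion

When accuracy is averaged over the evidence, as HG proposed, logarithmic sample complexity extends past correlation decay to the Kesten–Stigum threshold. Correlation decay still marks a transition: beyond it, evidence sets chosen with knowledge of the estimation errors are strictly harder than fixed ones.

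Some limitations remain. On graphs with cycles we need B3 in addition to B2, which excludes models that mix several phases, and an error term due to the girth persists. Our constants depend on $\eta$, and the critical case $\kappa=1$ is not treated. Lemma 2(b) is specific to binary variables, and it would be interesting to find the right threshold for larger alphabets.

## Appendix A. Proof of Lemma 1

**(a)** The ball is the connected component of $i$, which is independent of $\omega$.

**(b)** Under $Q$, the law of $X_{B_l(i)}$ is an Ising model in which only the fields at depth $l$ depend on $\omega$. Changing $\omega$ moves each field at depth $\bar l$ by at most $C\lambda$. By (2.2), summing out one level multiplies this bound by $\lambda$. There are at most $d^l$ nodes at depth $l$, and $|\partial\mathbb EF/\partial h_v|=|\mathrm{Cov}(F,X_v)|\le1$. So $\mathbb E[F|\omega]$ varies by at most $Cd^l\lambda^{\bar l+1-l}$.

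For (c) and (d), we find $\varrho$ such that any functions $F(X_U)$ and $F'(X_{V\setminus U})$, for any $U\subset V$, have correlation at most $\varrho$. This suffices, for the following reason. If $F$ depends on $X_{B_k(i)}$, then $\mathbb E[F\mid X_{V\setminus B_k(i)}]$ has variance at most $\varrho^2\mathrm{Var}F$. By the Markov property, it depends only on $X_{B_{k+1}(i)}$. Iterating over $k=l,\dots,\bar l$ gives $\epsilon=\varrho^{2(\bar l+1-l)}$.

**(c)** We use the Gaussian decomposition of Bauerschmidt and Bodineau (2019). Let $M=(J-\lambda_{\min}(J)I)^{1/2}$, so that $\|M\|^2\le\Lambda$. Let $\Xi$ be $MX$ plus an independent standard Gaussian vector. Given $\Xi=\xi$, the coordinates of $X$ are independent with fields $h+M\xi$.

The density of $\Xi$ is proportional to $e^{-|\xi|^2/2}\prod_v\cosh(h+M\xi)_v$, and its negative logarithm has Hessian at least $(1-\Lambda)I$. The inequality of Brascamp and Lieb (1976) therefore gives $(1-\Lambda)\mathrm{Var}f(\Xi)\le\mathbb E|\nabla f|^2$.

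Take $f=\mathbb E[F|\Xi]$. Then $\nabla f=M\,\mathrm{Cov}(X,F\mid\Xi)$, so $|\nabla f|^2\le\Lambda\mathrm{Var}(F|\Xi)$ by Bessel's inequality. Hence $(1-\Lambda)\mathrm{Var}f\le\Lambda(\mathrm{Var}F-\mathrm{Var}f)$, that is, $\mathrm{Var}f\le\Lambda\mathrm{Var}F$. Since $F$ and $F'$ are independent given $\Xi$,
$$\mathrm{Cov}(F,F')=\mathrm{Cov}(\mathbb E[F|\Xi],\mathbb E[F'|\Xi])\le\Lambda\sqrt{\mathrm{Var}F\,\mathrm{Var}F'}.$$
Thus $\varrho=\Lambda$. Finally, $J$ has trace zero, so $\sum_jt_{jv}^2\le\|J\|^2\le\Lambda^2$.

**(d)** That a spectral gap implies such decay goes back to Berger et al. (2005). We follow the proof of the detectability lemma by Anshu et al. (2016).

Let $P_v=\mathbb E[\,\cdot\mid X_{V\setminus v}]$. These are orthogonal projections in $L^2(p^*)$, and they commute for nonadjacent nodes. Center $F$ and $F'$, and number the nodes with $V\setminus U$ first. Put $f_0=F$, $f_v=P_vf_{v-1}$ and $e_v=\|f_v-f_{v-1}\|$. Then $\sum_ve_v^2=\|F\|^2-\|f_p\|^2$ and $\langle F',f_p\rangle=\langle F',F\rangle$.

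The norm $\|(I-P_v)f_j\|$ is zero at $j=v$. A later step $j$ does not increase it unless $j\in nei(v)$, in which case it grows by at most $e_j$. Hence
$$\chi\|f_p\|^2\le\sum_v\Big(\sum_{j\in nei(v)}e_j\Big)^2\le d^2\big(\|F\|^2-\|f_p\|^2\big),$$
which gives $\varrho^2=(1+\chi/d^2)^{-1}$. ∎

## Appendix B. Proof of Theorem 1

By Hoeffding's inequality, with probability at least $1-\delta/2$ all empirical singleton and pairwise marginals are within $Cs$ of the true ones. Assume this holds. By B3, for $j,v\in B_l(i)$,
$$\mathbb E_\omega\|Q_{jv}-p^*_{jv}\|_\infty^2\le4\epsilon.\tag{B.1}$$
So for any two pairs in $B_l(i)$, some $\omega$ brings both marginals of $Q$ within $3\sqrt\epsilon$ of the truth. Call such an $\omega$ *good* for these pairs.

*Parameters.* Let $e=jv$ be an edge. Take $v$ as the root, and take a good $\omega$. The form (2.1) implies $Q_{jv}\ge e^{-4|J_e|}Q_jQ_v$. By B1 and $s\le c$, the entries of $Q_e$, $p^*_e$ and $\hat\mu_e$ are therefore bounded below by a constant. The coordinates (2.1) are Lipschitz on such distributions, so $|\hat J_e-J_e|\le Cs$.

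Now take any root whose ball $B_l(i)$ contains $e$, and any $\omega$. The lower bound on $\hat\mu_e$ gives $\min\{1,|\hat a_{jv}-a_{jv}|\}\le C\|\hat\mu_e-Q_e\|_\infty$, whose mean square is at most $Cs^2$ by (B.1). The same argument applies to $\min\{1,|\hat a_i-a_i|\}$. Both $Q_i$ and $p_i^*$ are mixtures of laws whose fields are within $\sum_j|J_{ij}|\le C\sqrt d$ of $h_i$. Hence $|\hat a_i-a_i|\le C\sqrt d\,\min\{1,|\hat a_i-a_i|\}$. This proves the third item.

*Correlations.* In a binary tree model, conditional means are affine, so Pearson correlations multiply along paths. On an edge, the squared correlation is the product of the two regression slopes. Each has the form $\frac12[\tanh(a+J)-\tanh(a-J)]=\partial_H\varphi_J(a)$, so the edge correlation is at most $t_e$ in absolute value. Correlation is also a Lipschitz function of the pairwise marginal when the singleton marginals are bounded below. We obtain three bounds, for a constant $C_1\ge1$.

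1. For an edge $e$, we have $|\hat\rho_e|\le t_e+C_1s$ and $|J_e|\le C_1(|\hat\rho_e|+s)$. A good $\omega$ gives $|\rho_e|\le t_e+C\sqrt\epsilon$ for the true correlation, and hence the first bound. The second follows from $|\hat\rho_e|\ge4|\det\hat\mu_e|\ge c|\hat J_e|$.
2. If $j\notin B_l(i)$, then $|\hat\rho_{ij}|\le C_1s$. Indeed, $|\mathrm{Cov}_Q(X_i,X_j)|\le\kappa^{l/2}$ for every $\omega$. By B3, the covariance of $\mathbb E[X_i|\omega]$ and $\mathbb E[X_j|\omega]$ is at most $\sqrt\epsilon$ in absolute value.
3. If $2\le\mathrm{dist}(i,j)\le l$ and $e$ lies on the shortest path, then $|\hat\rho_{ij}|\le\sqrt\kappa\,|\hat\rho_e|+C_1s$. This follows by taking an $\omega$ that is good for both $ij$ and $e$.

*The scan.* Take $K\ge2C_1/(1-\sqrt\kappa)$. We show by induction that a scanned pair is accepted exactly when it lies in $E^*$. A true edge is accepted, because every subgraph of $G$ has girth at least $g$. A scanned non-edge has distance at most $l$, by bound 2. By bound 3, every edge on its path has a strictly larger $|\hat\rho|$, and so has already been accepted. The non-edge would close a cycle of length at most $l+1<g$, so it is rejected.

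Finally, bound 1 shows that omitted edges have $|J_e|\le Cs$ and that accepted edges have $t_e\ge s$. For the latter, $|\hat J_e|\le|J_e|+Cs\le Ct_e$. ∎

## Appendix C. Proofs of Lemmas 2 and 3

The Bregman divergence of $-\sqrt{1-m^2}$ on $(-1,1)$ is
$$\Phi(m,m')=\frac{1-mm'}{\sqrt{1-m'^2}}-\sqrt{1-m^2}=(m-m')^2\int_0^1\frac{(1-y)\,dy}{\big(1-(m'+y(m-m'))^2\big)^{3/2}}.$$
The first expression gives
$$\Phi(\tanh H,\tanh H')=\frac{\cosh(H'-H)-1}{\cosh H}.\tag{C.1}$$
The second gives $\Phi(tm,tm')\le t^2\Phi(m,m')$ for $|t|\le1$. The KL divergence between binary laws with means $m$ and $m'$ is given by the same integral formula with exponent $1$ in place of $3/2$. It is therefore at most $\Phi(m,m')$.

**Lemma 2(a).** The tuples $Y_j$ are independent given $X_v$. So $A^\pm$, $L_v$ and $Z_v$ are products over the children, and offsets add. Now telescope $\prod_jL_v(u_j)-\prod_jZ_v(Y_j)$, using $Z_v(Y_j)\le1$.

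**Lemma 2(b).** Write $J=J_{jv}$, $t=\tanh J$ and $a=a_{jv}$. Let $j\notin O$, and let $\nu_j$ and $\nu_v$ be the weights $\nu$ of $Y_j$ relative to $X_j$ and $X_v$. With $H=a+W_j^*(y)$, summing over $x_j$ gives
$$Q(y|x_v)=\nu_j(y)\,\frac{\cosh(H+Jx_v)}{\cosh(a+Jx_v)}.$$
This also verifies (5.2). We have
$$\cosh(H+J)\cosh(H-J)=\frac{\cosh^2H\cosh^2J}{\cosh^2\varphi_J(H)},$$
$$\cosh(a+J)\cosh(a-J)=\cosh^2a+\sinh^2J\ge\cosh^2J.$$
Therefore $\nu_v\le\nu_j\cosh H/\cosh\varphi_J(H)$. Put $H'=a+W+o_j(W)$. By (C.1),
$$\begin{aligned}\nu_v\big[\cosh(\varphi_J(H')-\varphi_J(H))-1\big]&\le\nu_j\cosh H\;\Phi(t\tanh H,t\tanh H')\\&\le t^2\,\nu_j\big[\cosh(H'-H)-1\big].\end{aligned}$$
Sum over $y$ and apply (5.1). The right side becomes $t^2D_j(W)$, and the left side is at least $R_j(\varphi_J(H'))$.

For $j\in O$, the function $Jx_j$ differs from $u_j^*$ by a constant, so its regret is zero.

In both cases $X_v\to X_j\to Y_j$ is a Markov chain. By Cauchy–Schwarz,
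$$Z_v(Y_j)\ge Z_v(X_j)=\frac{\cosh a}{\sqrt{\cosh^2a+\sinh^2J}}\ge\frac1{\cosh J}\ge1-t^2.$$
Thus $R_j(0)\le t^2$.

**Lemma 2(c).** Let $x=u+o_v(u)-u_j^*$ and $e=u'-u$. Both are bounded in terms of $M$. Since $x^2/2\le\cosh x-1$,
$$\cosh(x+e)-\cosh x\le C_M(|xe|+e^2)\le\zeta(\cosh x-1)+C'_M\,e^2/\zeta.$$
Sum against $\nu$ and apply (5.1).

**Lemma 2(d).** The KL divergence between binary laws with fields $H^*$ and $H$ is
$$k(H^*,H)=\log\cosh H-\log\cosh H^*-(H-H^*)\tanh H^*.$$
Put $H^*=a_i+W_i^*$, $H_1=a_i+W+o_i(W)$ and $e=\hat a-a_i-o_i(W)$. Taylor's theorem and Pinsker's inequality give
$$k(H^*,H_1+e)\le k(H^*,H_1)+(\tanh H_1-\tanh H^*)e+e^2/2\le2k(H^*,H_1)+e^2.$$
Moreover $Q(y)/\cosh H^*(y)=\nu(y)/\cosh a_i\le\nu(y)$. Bounding KL by $\Phi$ and using (C.1) and (5.1), we get $\mathbb E_Qk(H^*,H_1)\le D_i(W)$. ∎

**Lemma 3.** Take the exact messages for $O'$, and measure their regret relative to $O$. They are half log likelihood ratios, so their offsets are zero and their losses are at most one. Lemma 2(a) gives $D_v\le\sum_jR_j$. At depths less than $q$, Lemma 2(b) gives $R_j\le t_{jv}^2D_j$ for unobserved $j$, and $R_j=0$ for observed $j$. At depth $q$ the message is zero, so $R_j\le t_{jv}^2$. Hence $D_i$ is at most the sum over paths in the statement. Lemma 2(d) with $\hat a=a_i$ completes the proof. ∎

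## Appendix D. Proof of Theorem 4

Let $f=\mathbb E[X_i|X_O]$, and let $\hat f$ be the mean of the answer. Pinsker's inequality gives $\mathrm{Err}\ge\frac12\mathbb E(f-\hat f)^2$. Nodes not used in a construction are isolated and uniform.

We use three standard facts (see Massart, 2007).

- *Fano's inequality.* If $M$ laws are each within KL divergence $I$ of a common law, then any test errs under one of them with probability at least $1-(I+\log2)/\log M$.
- For $N\ge4d$, there are at least $e^{cd\log(N/d)}$ subsets of $[N]$ of size $d$ whose pairwise symmetric differences have size at least $d/2$.
- There are at least $e^{N/8}$ vectors in $\{\pm1\}^N$ with pairwise Hamming distances at least $N/4$.

**(a)** Let $O=V\setminus i$. For each set $U\subset O$ in the first packing, let $P_U$ be the zero field star that joins $i$ to $U$. Its interaction $J>0$ satisfies $t^2=\tanh^2J=c_0\log(p/d)/n$. The assumption on $n$ ensures $dJ^2\le\min\{\kappa,1/2\}$.

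Let $\pi$ be the uniform law and $S=\sum_{j\in U}x_j$, so that $f_U=\tanh(JS)$. The density of $X_O$ relative to $\pi$ is $(1-t^2)^{d/2}\cosh(JS)\ge1/2$. Hence $\mathrm{Err}\ge\frac14\|f_U-\hat f\|_\pi^2$.

The coefficient $\mathbb E_\pi[f_Ux_j]$ vanishes for $j\notin U$. For $j\in U$ it equals $\mathbb E_\pi[S\tanh(JS)]/d\ge J-J^3d\ge J/2$. By Bessel's inequality, $\|f_U-f_{U'}\|_\pi^2\ge dJ^2/8$. An answer with error below $dJ^2/128$ therefore identifies $U$.

On the other hand, $\mathrm{KL}[P_U^n\|\pi^n]\le ndt^2=c_0d\log(p/d)$. For small $c_0$ and large $p/d$, Fano's inequality shows that identification fails with probability at least $1/2$.

**(b)** Take the complete $b$-ary tree with root $i$, depth $q$ and $N=b^q$ leaves, where $N\le n<bN$. Let $t=\tanh J=\sqrt{\kappa/b}$ and $\xi=\sqrt{c_0/n}$, with $c_0$ small. For $\sigma$ in the second packing, define $P_\sigma$ by a uniform root and the transitions
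$$P_\sigma(x_j|x_v)\propto e^{Jx_jx_v+a_{jv}x_j}.$$
Here $a_{jv}=\sigma_j\xi$ if $j$ is a leaf, and $a_{jv}=0$ otherwise. This is an Ising model satisfying B1 and B2, and $\mathrm{KL}[P_\sigma\|P_{\sigma'}]\le2N\xi^2$. For $n$ samples the divergence is at most $2c_0N$, so by Fano's inequality any test for $\sigma$ fails with probability at least $1/2$. It remains to show that, for $\sigma\ne\sigma'$, no predictor has error below $cn^{-\gamma}$ on all evidence sets under both models.

Let $O=\{j:\sigma_j=-1,\ \sigma'_j=1\}$. After possibly swapping the two vectors, $|O|\ge N/8$. Let $W_v$ and $W_v'$ be the exact quantities (5.2) in the two models. The message of each observed leaf is larger under $\sigma$ by $2\varphi_J(\xi)\in[c\xi,2t\xi]$. For $v$ at height $k\ge1$, (2.2) gives
$$0\le W_v-W_v'\le2\xi(bt)^k\le2\kappa^{k/2}.$$
The variable $X_v$ is uniform, so Lemma 3 for its subtree and Pinsker's inequality give $\mathbb E_\sigma\tanh^2W_v\le4\kappa^k$. Also $|W_v|\le2bJ$. Hence $M_v:=\max\{W_v^2,W_v'^2\}$ satisfies $\mathbb E_\sigma M_v\le C\kappa^k$.

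Now use $\partial_H\varphi_J(H)\ge te^{-H^2}$ and $\tanh'(H)\ge e^{-H^2}$. The mean value theorem and Jensen's inequality give
$$f_\sigma-f_{\sigma'}\ge c\,\xi t^q\sum_{j\in O}\exp\Big(-\sum_{v\text{ ancestor of }j}M_v\Big)\ge c\,\xi t^q\,|O|\,e^{-\bar M},$$
where $\bar M$ is the average of the inner sums. We have $\mathbb E_\sigma\bar M\le C$. So, on an event of $P_\sigma$-probability at least $3/4$,
$$(f_\sigma-f_{\sigma'})^2\ge c\,\xi^2t^{2q}N^2=c\,\kappa^qN\xi^2\ge c'n^{-\gamma}.$$
The total variation distance between the two models is at most $\sqrt{c_0}\le1/4$. The measure $\min\{P_\sigma,P_{\sigma'}\}$ thus gives this event mass at least $1/2$. The errors of any predictor on $(i,O)$ under the two models therefore sum to at least $c'n^{-\gamma}/8$.

**(c)** The construction rests on robust reconstruction above the Kesten–Stigum threshold (see Janson and Mossel, 2004). Take the zero field complete $b$-ary tree with root $i$ and edge correlation $t=\sqrt{\kappa/b}$. Its depth $q$ is the largest integer with $3b^q\le p$. Attach to each leaf $j$ a new node $j'$, with correlation $\sigma_j\xi$, where $\xi=\kappa^{-q/2}$ and the signs $\sigma_j$ are independent and uniform. For large $p$ we have $\xi\le t$. Let $O$ be the set of new nodes.

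If $\sigma$ is known, the evidence is informative. The statistic $S=\sum_j\sigma_jX_{j'}$ satisfies
$$(\mathbb E[SX_i])^2=\xi^2(bt)^{2q}=b^q,\qquad\mathbb ES^2\le b^q+\xi^2b^q\sum_{k=0}^q\kappa^k\le\frac{2\kappa-1}{\kappa-1}\,b^q.$$
By Cauchy–Schwarz, $\mathbb Ef_\sigma^2\ge c_1:=(\kappa-1)/(2\kappa-1)$.

Given the sample $\mathcal D$, the signs remain independent. By Pinsker's inequality, their posterior means satisfy $\mathbb E\bar\sigma_j^2\le2I(\sigma_j;\mathcal D)\le2n\xi^2$. Given $\mathcal D$, a fresh draw follows the same tree model with correlations $\bar\sigma_j\xi$ on the new edges. Lemma 3 at depth $q+1$ and Pinsker's inequality give
$$\mathbb E\big(\mathbb E[X_i\mid X_O,\mathcal D]\big)^2\le4\kappa^q\xi^2\cdot2n\xi^2=8n\kappa^{-q}.$$
Consequently,
$$\mathbb E(f_\sigma-\hat f)^2=\mathbb E(X_i-\hat f)^2-\mathbb E(X_i-f_\sigma)^2\ge c_1-8n\kappa^{-q}.$$
Since $\kappa^q\ge(p/3b)^{\log_b\kappa}$, this is at least $c_1/2$ under the stated bound on $n$. Some fixed $\sigma$ attains at least the average. ∎
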